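# How Large a Ball Can Samples Certify in a Chance-Constrained Set? Pair-Based Scaling and Its Optimality for Gaussian and Spherical Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—Probabilistic scaling uses $N$ samples to fit a simple set inside a chance-constrained set of level $\varepsilon$, with confidence $1-\delta$ under every distribution. For a linear constraint, we ask how large a ball any rule with this guarantee can return. Let $\varepsilon\le1/20$, $\delta\le1/10$ and $\varepsilon N\ge8\ln(2/\delta)$. We determine the best radius, up to absolute constants, for every centered Gaussian constraint vector and for uniformly distributed tangent constraints in dimension at least $\ln(1/\varepsilon)$. It is attained by a single distribution-free rule based on inner products of pairs of samples. We also determine the best radius of pack-based scaling, which can be much smaller. For tangent constraints and dimension tending to infinity, we find the optimum exactly. With $\delta$ fixed and $\varepsilon N\to\infty$, it is asymptotic to $\varepsilon N/\sqrt{2\ln(1/\delta)}$, whereas packs give at most $\sqrt{\lceil\varepsilon N\rceil}$.

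*Keywords*: chance constraints, probabilistic scaling, randomized algorithms, lower bounds, birthday problem

## 1. INTRODUCTION

A chance constraint allows a design to fail with probability at most $\varepsilon$. The designs that meet it form the chance-constrained set (CCS). This set is usually nonconvex and depends on an unknown distribution, so controllers work with a simple inner approximation built from samples. A larger approximation leaves the controller more freedom.

The scenario approach [2, 3] certifies the solution of a sampled optimization problem; see [4] for recent exact risk laws. Statistical learning theory certifies a whole sampled feasible set, with a sample size that grows with the dimension [5]. Assumptions on the tails can reduce the sample size [6]. Probabilistic scaling [7, 8] needs no such assumptions, and its sample size does not depend on the dimension. It fixes a shape and learns only a scaling factor.

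Mirasierra, Mammarella, Dabbene, and Alamo [1] illustrate how conservative this factor can be, using random constraints tangent to the unit sphere. They obtain a larger ball by grouping the samples into packs and tolerating several violations in each pack. This leaves open how much more can be gained from the same samples under the same guarantee.

We answer this question, comparing against all distribution-free rules. For the tangent example and for centered Gaussian constraints, in the parameter range of Assumption 1 below, the optimal radius is given up to absolute constants by three norms of the covariance matrix (Theorem 2). A new rule, *pair-based scaling*, attains it (Theorems 1 and 2). Packs in general do not (Theorem 3). In the high-dimensional limit of the tangent example, the optimum is exactly the solution of a birthday problem, and it grows like the square of the best pack radius (Theorem 4). In this limit, for large $N$, the optimal ball even contains a point that violates *every* sampled constraint.

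Several of the tools come from other areas. Deleting the diagonal of a Gram matrix is standard in high-dimensional mean testing [9]. The closest results we know are those of Blanchard and Fermanian [10], who test the norm of the mean of Gaussian or bounded data, and those on robust mean testing [11]. Here the relevant mean belongs to an unidentified $\varepsilon$-fraction of an arbitrary distribution. Our safety proof uses the conditioning argument behind entropic lower-tail bounds [12] and finite de Finetti theorems [13]. The converse combines resampling, as used in distribution-free inference [14], with the second-moment method for planted submatrices [15]. The exact limit uses Zykov's theorem [16].

Section 2 states the problem, and Section 3 collects preliminary notions. Section 4 contains the new rule and the optimality theorems. Section 5 applies them to the example of [1]. Two auxiliary properties are proved in the appendices.

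*Notation*: $|\cdot|$ is the Euclidean norm and $\mathbb B$ is the closed unit ball of $\mathbb R^n$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The letters $c,C$ denote positive absolute constants. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. We put $B(s;N,p)=\Pr\{\mathrm{Bin}(N,p)\le s\}$ and
$$\kappa=\varepsilon N,\qquad \ell=\ln(1/\varepsilon),\qquad \lambda=\ln(2/\delta).$$

## 2. SAFE SCALING IN CHANCE-CONSTRAINED SETS

Let $w\in\mathbb R^n$ have law $P$, and consider the constraint $w^\top\theta\le1$. We say that $\theta$ *violates* $w$ if $w^\top\theta>1$. The $\varepsilon$-CCS is
$$\Omega_P(\varepsilon)=\{\theta:\ P\{w^\top\theta>1\}\le\varepsilon\}.$$
We approximate it by balls $\gamma\mathbb B$. After a change of coordinates, this covers any fixed ellipsoid and any random linear inequality that holds strictly at its center.

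**Definition 1** [safe rule]. A rule is a measurable, possibly randomized, function $\hat\gamma\in[0,\infty]$ of $N$ i.i.d. samples $w_1,\dots,w_N$. It is *safe* if
$$P^N\{\hat\gamma\mathbb B\subseteq\Omega_P(\varepsilon)\}\ge1-\delta\quad\text{for every law }P.$$
The *optimal radius* $R^*(P)$ is the supremum of the numbers $R$ such that some safe rule has $P^N\{\hat\gamma\ge R\}\ge1/2$.

The rule in the definition of $R^*(P)$ may be designed for $P$, but it must remain safe under all other laws.

**Property 1.** A rule is safe if and only if $P^N\{\hat\gamma\ge|\theta|\}\le\delta$ for every $P$ and every $\theta\notin\Omega_P(\varepsilon)$.

**Proof.** The failure event is the union of the events $\{\hat\gamma\ge|\theta|\}$ over $\theta\notin\Omega_P(\varepsilon)$. This union can be taken along an increasing sequence of these events, so its probability is the supremum of their probabilities. □

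*Example 1* [1, 7]. Let $w$ be uniform on the unit sphere, so that every constraint is tangent to $\mathbb B$. Classical scaling returns radius one. For $n\ge\ell$, however, the CCS is a ball of radius $\asymp\sqrt{n/\ell}$.

The finite-dimensional optimality results use the following assumption. The safety of the new rule does not.

**Assumption 1.** We have $\varepsilon\le1/20$, $\delta\le1/10$ and $\kappa\ge8\lambda$. Either $P=\mathcal N(0,\Sigma)$ with $\Sigma\ne0$, or $P$ is the law of Example 1 with $n\ge\ell$, in which case $\Sigma=I/n$.

## 3. PRELIMINARY NOTIONS

### 3.1. Pack-Based Scaling

Take $M$ disjoint packs of $L$ samples, with $ML\le N$, and integers $0\le s<L$ and $0\le r<M$. The *factor* of a pack is the infimum of $|\theta|$ over the points that violate more than $s$ of its samples. The *pack rule* returns the $(r+1)$th smallest factor $\bar\gamma$. Its parameters must satisfy
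$$B\big(r;M,1-B(s;L,\varepsilon)\big)\le\delta.\tag{1}$$
The case $r=0$ is the rule of [1, Theorem 1], and the case $L=1$ is classical scaling [8].

These rules are safe by Property 1. Indeed, $\bar\gamma\ge|\theta|$ implies that $\theta$ violates more than $s$ samples in at most $r$ packs. We define $R_{\rm pack}(P)$ as in Definition 1, allowing only pack rules.

If there are at most $s$ violations in total, no pack has more than $s$. Hence (1) implies
$$B(s;N,\varepsilon)\le\delta.\tag{2}$$

### 3.2. The Birthday Function

**Definition 2** [birthday function]. For integers $m,j\ge0$, let $\pi_m(j)=\prod_{i=0}^{j-1}(1-i/m)$ if $j\le m$, and $\pi_m(j)=0$ otherwise. The empty product is one. Define
$$\beta(m;N,p)=\sum_{j=0}^{N}\binom Njp^j(1-p)^{N-j}\,\pi_m(j).$$

For $m\ge1$, suppose that each sample independently receives, with probability $p$, a uniform label from $\{1,\dots,m\}$. Then $\beta$ is the probability that no label is repeated. This probability limits every safe rule.

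**Property 2** [resampling bound]. Let $P$ be any law, $m\ge1$, $p\in(\varepsilon,1)$ and $R>0$. Let $\eta$ be the probability that no point of $R\mathbb B$ violates all of $m$ independent samples from $P$. Then every safe rule satisfies
$$P^N\{\hat\gamma\ge R\}\le\eta+\frac{\delta}{\beta(m;N,p)}.$$

**Proof.** Draw $a=(a_1,\dots,a_m)$ from $P^m$, and call $a$ good if some point of $R\mathbb B$ violates all its entries. Let $P_a$ be the law that returns $a_j$, for a uniform label $j$, with probability $p$, and otherwise returns a fresh sample from $P$. For good $a$, safety gives $P_a^N\{\hat\gamma\ge R\}\le\delta$.

Now draw $a$, and then $N$ samples from $P_a$. Given that no label is repeated, $a$ still has law $P^m$ and the samples have law $P^N$. Therefore
$$\delta\ge\Pr\{a\text{ is good},\ \hat\gamma\ge R\}\ge\beta(m;N,p)\big(P^N\{\hat\gamma\ge R\}-\eta\big).\qquad\square$$

## 4. PAIR-BASED PROBABILISTIC SCALING

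Any average of vectors violated by $\theta$ has norm greater than $1/|\theta|$. Packs exploit this fact for averages of samples. But the average of $k$ orthonormal vectors has squared norm $1/k$, all of which comes from the diagonal of their Gram matrix. The new rule uses the off-diagonal entries and charges only $O(\lambda/k^2)$ for the diagonal.

For $x=(x_1,\dots,x_k)$ with $k\ge2$, put
$$U(x)=\frac{\sum_{i\ne j}x_i^\top x_j}{k(k-1)},\qquad V(x)=\frac{\sum_{i\ne j}(x_i^\top x_j)^2}{k(k-1)},\qquad D(x)=\max_i|x_i|^2 .$$

**Definition 3** [pair rule]. Let $2\le k\le N$ and $h=\lambda/\binom k2$. Let $\bar U,\bar V,\bar D$ be the maxima of $U,V,D$ over all choices of $k$ of the $N$ samples. The pair rule returns
$$\gamma_{\rm pair}=\Big(3\max\big\{\bar U,\ 2\sqrt{h\bar V},\ h\bar D\big\}\Big)^{-1/2}.\tag{3}$$

**Theorem 1** [pair-based scaling]. *Let $\varepsilon,\delta\in(0,1)$ and $B(k-1;N,\varepsilon)\le\delta/2$. Then the pair rule is safe.*

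**Proof.** Fix any $P$ and any $\theta\notin\Omega_P(\varepsilon)$, and put $t=1/(3|\theta|^2)$. The probability that $\theta$ violates fewer than $k$ samples is at most $\delta/2$.

Given that it violates at least $k$, the first $k$ violated samples are i.i.d. with law $P(\,\cdot\mid w^\top\theta>1)$. If $\gamma_{\rm pair}\ge|\theta|$, these samples satisfy
$$U\le t,\qquad V\le t^2/(4h),\qquad D\le t/h.$$
By Property 3 in Appendix A, this has probability at most $e^{-\lambda}=\delta/2$. Property 1 completes the proof. □

*Remark 1.* The rule extends to joint constraints $F(w)\theta\le\mathbf 1$. Take the maxima also over the choice of one row from each of the $k$ samples. In the proof, use the first violated row of each sample.

### 4.1. The Optimal Radius

**Theorem 2** [optimal radius]. *Under Assumption 1, let*
$$\Psi=\ell\,\|\Sigma\|+\sqrt{\frac{\ell}{\kappa}}\;\|\Sigma\|_F+\frac{\lambda}{\kappa^2}\operatorname{tr}\Sigma.\tag{4}$$

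*(a) The pair rule with $k=\lfloor\kappa/2\rfloor+1$ is safe, and $P^N\{\gamma_{\rm pair}\ge c\Psi^{-1/2}\}\ge0.9$.*

*(b) Every safe rule satisfies $P^N\{\hat\gamma\ge C\Psi^{-1/2}\}<1/2$.*

*In particular, $R^*(P)\asymp\Psi^{-1/2}$.*

**Proof of (a).** Chernoff's bound gives $B(k-1;N,\varepsilon)\le e^{-\kappa/8}\le\delta/2$, so Theorem 1 applies. Also $k-1\asymp\kappa$ and $k\ge4\lambda$. Hence $h\asymp\lambda/\kappa^2$ and $h\le1/(2(k-1))$.

Let $G^\circ$ be the Gram matrix of the samples with its diagonal set to zero. Let $\Delta$ be the largest operator norm of a $k\times k$ principal submatrix of $G^\circ$. Then
$$\bar U\le\frac{\Delta}{k-1},\qquad \bar V\le\frac{\Delta^2}{k-1},\qquad\text{so}\qquad\gamma_{\rm pair}^{-2}\lesssim\frac\Delta k+h\bar D.\tag{5}$$
There are $\binom Nk\le(2e/\varepsilon)^k\le e^{2k\ell}$ such submatrices. Apply Property 4(a) of Appendix B to each of them with $x=2k\ell+3$, and Property 4(b) to each sample with $x=\ln(20N)$. With probability at least $0.9$,
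$$\Delta\lesssim\|\Sigma\|_F\sqrt{k\ell}+\|\Sigma\|k\ell,\qquad \bar D\lesssim\operatorname{tr}\Sigma+\|\Sigma\|\ln(20N).\tag{6}$$
Since $\ln(20N)=\ell+\ln(20\kappa)\lesssim k\ell$, substituting (6) in (5) gives $\gamma_{\rm pair}^{-2}\lesssim\Psi$. □

**Proof of (b).** First let $P=\mathcal N(0,\Sigma)$. For each of the three terms $T$ in (4), we show that
$$P^N\{\hat\gamma\ge CT^{-1/2}\}\le2/5.\tag{7}$$
Taking the largest term then proves (7) with $T=\Psi$.

*Step 1: the operator norm.* Let $z$ be the upper $2\varepsilon$-quantile of $\mathcal N(0,1)$. Since $\varepsilon\le1/20$, we have $z\asymp\sqrt\ell$. A leading eigenvector $\theta_0$ of $\Sigma$ with length $1/(z\|\Sigma\|^{1/2})$ has violation probability $2\varepsilon$. Property 1 gives (7).

*Step 2: the Frobenius norm.* We hide a small shifted component in $P$ without changing its mean. Choose coordinates in which $\Sigma=\operatorname{diag}(\sigma_j)$, and put
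$$p=3\varepsilon,\qquad a^2=\frac{\ell}{100pN},\qquad d_j=\frac{a\sigma_j}{\|\Sigma\|_F}.$$
Let $v$ have independent, equally likely coordinates $\pm\sqrt{d_j}$. Independently, let $g_i\sim\mathcal N(0,I)$ and $\xi_i+p\sim\mathrm{Bernoulli}(p)$. Consider the samples
$$w_i=\Sigma^{1/2}x_i,\qquad x_i=g_i+\xi_iv,\qquad i=1,\dots,N.$$
Given $v$, they are i.i.d.

The vector $\mu=\Sigma^{1/2}v$ has $|\mu|^2=a\|\Sigma\|_F$. The point $2\mu/|\mu|^2$ violates $w_i$ whenever $\xi_i=1-p$ and $\mu^\top\Sigma^{1/2}g_i\ge0$. This has probability at least $p/2>\varepsilon$. By safety, the event
$$A=\{\hat\gamma\ge2(a\|\Sigma\|_F)^{-1/2}\}$$
has probability at most $\delta$ in this model.

The event $E=\{|\xi|^2\le10pN\}$ has probability at least $0.9$, by Markov's inequality. Let $Q$ be the law of $(x_1,\dots,x_N)$ given $E$. Then $Q(A)\le1/9$.

Let $\Lambda$ be the density of $Q$ relative to the standard Gaussian law, and write $\mathbb E_0$ for expectation under the latter. With $(\xi',v',E')$ an independent copy of $(\xi,v,E)$, Gaussian integration gives
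$$\mathbb E_0\Lambda^2=\mathbb E\big[e^{(\xi^\top\xi')(v^\top v')}\mid E,E'\big]\le\mathbb E\big[e^{a^2(\xi^\top\xi')^2/2}\mid E,E'\big].$$
The inequality uses $\cosh y\le e^{y^2/2}$ and $\sum_jd_j^2=a^2$.

The Kearns–Saul inequality [17] states that, for all real $t$,
$$\mathbb Ee^{t\xi_i}\le\exp\Big(\frac{(1-2p)t^2}{4\ln((1-p)/p)}\Big).$$
Here $\ln((1-p)/p)\ge\ell/2$, so the right side is at most $e^{t^2/(2\ell)}$. Fix $\xi$ satisfying $E$, and let $\zeta\sim\mathcal N(0,1)$. Then
$$\mathbb E_{\xi'}e^{a^2(\xi^\top\xi')^2/2}=\mathbb E_{\zeta,\xi'}e^{a\zeta\xi^\top\xi'}\le\big(1-a^2|\xi|^2/\ell\big)^{-1/2}\le0.9^{-1/2}.$$
The integrand on the left is at least one, and $\Pr(E')\ge0.9$. Hence
$$\mathbb E_0\Lambda^2-1\le(0.9^{-1/2}-1)/0.9<1/16.$$
By Cauchy–Schwarz, $P^N(A)\le Q(A)+1/4<2/5$. Since $a\asymp\sqrt{\ell/\kappa}$, this proves (7).

*Step 3: the trace.* Let $m=\lceil160\kappa^2/\lambda\rceil$, and let $c_0$ be the constant of Property 4(c). If $m\|\Sigma\|>c_0\operatorname{tr}\Sigma$, the trace term is $\lesssim\|\Sigma\|$ and Step 1 suffices.

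Otherwise apply Property 2 with $p=2\varepsilon$ and $R=4\sqrt{m/\operatorname{tr}\Sigma}$. Property 4(c) gives $\eta\le e^{-m}$. We have $\Pr\{\mathrm{Bin}(N,p)\le4\kappa\}\ge1/2$ and $4\kappa\le m/2$. Moreover, $\pi_m(j)\ge e^{-j^2/m}$ for $j\le m/2$. Thus $\beta(m;N,p)\ge e^{-\lambda/10}/2$. Since $\lambda\ge\ln20$,
$$P^N\{\hat\gamma\ge R\}\le e^{-m}+4e^{-0.9\lambda}<2/5.$$
This completes the Gaussian case.

*Step 4: the sphere.* Let $g\sim\mathcal N(0,I/n)$. Then $g/|g|$ is uniform on the sphere. Also $\Pr\{|g|>5\}\le e^{-5n}$, because $\mathbb Ee^{n|g|^2/4}=2^{n/2}$.

Take $\theta_0$ from Step 1 with $\Sigma=I/n$. Under the spherical law, $5\theta_0$ has violation probability at least $2\varepsilon-e^{-5n}>\varepsilon$. So the conclusion of Step 1 holds for the sphere too. If $\kappa>n$, then $\Psi\le3\ell/n$ and we are done.

Suppose that $\kappa\le n$, so that $N\le ne^n\le e^{2n}$. Put $\phi(w)=w/\min\{|w|,5\}$ and $\phi(0)=0$. If $\theta$ violates $w$, then $5\theta$ violates $\phi(w)$. By Property 1, the rule
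$$\hat\gamma\big(\phi(w_1),\dots,\phi(w_N)\big)/5$$
is therefore safe, and the Gaussian bound applies to it. For Gaussian samples, all the $\phi(w_i)$ equal $w_i/|w_i|$ except with probability $Ne^{-5n}\le e^{-3n}$. Hence the probability in (b) is at most $2/5+e^{-3n}<1/2$. □

*Remark 2* [polynomial time]. Like the pack factors, (3) involves a search over subsets. Replacing $\bar U$ by $\|G^\circ\|/(k-1)$ and $\bar V$ by $\|G^\circ\|^2/(k-1)$ can only decrease the radius. The resulting rule is safe and needs a single spectral norm. By Property 4(a) applied to all $N$ samples, Theorem 2(a) holds for it with $\ell$ replaced by $1/\varepsilon$ in (4). It is thus optimal up to a factor depending only on $\varepsilon$.

### 4.2. The Best Radius of Packs

**Theorem 3** [pack radius]. *Under Assumption 1,*
$$R_{\rm pack}(P)^{-2}\asymp\ell\,\|\Sigma\|+\frac{\operatorname{tr}\Sigma}{\kappa}.\tag{8}$$

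**Proof.** To attain this radius, take $M=1$, $L=N$, $r=0$ and $s=k-1$, with $k$ as in Theorem 2. Condition (1) holds. If $\theta$ violates the $k$ samples indexed by $J$, then
$$k<|\theta|\,\Big|\sum_{i\in J}w_i\Big|\le|\theta|\sqrt{k(\bar D+\Delta)}.$$
So $\bar\gamma^{-2}\le(\bar D+\Delta)/k$. By (6) and $\|\Sigma\|_F^2\le\|\Sigma\|\operatorname{tr}\Sigma$, this is at most a constant times the right side of (8), with probability at least $0.9$.

Conversely, consider any pack rule. It is safe, so Steps 1 and 4 above give the term $\ell\|\Sigma\|$. For the trace term we may assume $3\kappa\|\Sigma\|\le c_0\operatorname{tr}\Sigma$, since otherwise that term is $\lesssim\|\Sigma\|$.

By (2) and Markov's inequality, $q=s+1\le3\kappa$. Put $R=4\sqrt{q/\operatorname{tr}\Sigma}$. Each pack contains $\lfloor L/q\rfloor$ disjoint groups of $q$ samples. By Property 4(c), its factor exceeds $R$ with probability at most
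$$e^{-q\lfloor L/q\rfloor}\le e^{-L/2}\le(1-\varepsilon)^L\le B(s;L,\varepsilon).$$
The event $\bar\gamma>R$ means that at most $r$ packs have factor at most $R$. By (1), it has probability at most $\delta$. Since $R\le4\sqrt{3\kappa/\operatorname{tr}\Sigma}$, the proof is complete. □

### 4.3. The Exact High-Dimensional Limit

Call a sequence of laws $P_n$ on $\mathbb R^n$ *asymptotically orthonormal* if $|w|\to1$ and $w^\top w'\to0$ in probability, for independent $w,w'\sim P_n$. Example 1 has this property. So does $w=n^{-1/2}(\xi_1,\dots,\xi_n)$, where the $\xi_i$ are i.i.d. from any fixed law with mean zero and variance one.

**Theorem 4** [birthday radius]. *Fix $\varepsilon\in(0,1)$, $\delta\in(0,1/2)$ and $N$ with $(1-\varepsilon)^N\le\delta$. Let $P_n$ be asymptotically orthonormal, and put*
$$m^*=\max\{m\ge0:\ \beta(m;N,\varepsilon)\le\delta\}.$$
*The following hold as $n\to\infty$.*

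*(a) There are safe rules whose radius under $P_n$ tends in probability to $\sqrt{m^*+1}$.*

*(b) If $R>\sqrt{m^*+1}$, no sequence of safe rules satisfies $P_n^N\{\hat\gamma_n\ge R\}\to1$.*

*(c) The radius of every pack rule tends in probability to $\sqrt{s+1}\le\sqrt{\lceil\varepsilon N\rceil}$.*

*Moreover, for fixed $\delta$ and $\varepsilon N\to\infty$,*
$$\sqrt{m^*+1}\sim\frac{\varepsilon N}{\sqrt{2\ln(1/\delta)}}.\tag{9}$$

**Proof.** The function $\beta(m;N,\varepsilon)$ is nondecreasing in $m$, starts at $(1-\varepsilon)^N$ and tends to one. So $m^*$ is well defined.

For fixed $j$, the Gram matrix of $j$ samples tends in probability to the identity. Consequently,
$$\inf\{|\theta|:\ \theta\text{ violates all }j\text{ samples}\}\to\sqrt j\quad\text{in probability}.\tag{10}$$
The lower estimate follows by summing the $j$ inequalities. The upper estimate follows by slightly enlarging the least-norm solution of the equations $w_i^\top\theta=1$.

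(a) Let $m=m^*$ and $\alpha>0$. Call a list of vectors *separated* if all squared norms are at most $1+\alpha$ and all inner products between different entries are at most $\alpha$. Return
$$\gamma_\alpha=\big(\alpha+1/(m+1)\big)^{-1/2}$$
if the sample is separated, and zero otherwise.

To prove safety, fix any $P$ and any $\theta\notin\Omega_P(\varepsilon)$ with $|\theta|\le\gamma_\alpha$. If $\theta$ violates a separated list of $j\ge1$ vectors, summation gives $j<\gamma_\alpha\sqrt{j+j^2\alpha}$. Hence $j\le m$.

Zykov's theorem [16] implies that a graph on $K$ vertices with no clique of size $m+1$ has at most $\binom mj(K/m)^j$ cliques of size $j$, for $2\le j\le m$. Apply it to $K$ independent samples from $P(\,\cdot\mid w^\top\theta>1)$, joining the separated pairs. Take expectations, divide by $\binom Kj$ and let $K\to\infty$. It follows that $j$ independent violated samples are separated with probability at most $\pi_m(j)$. For the remaining values of $j$, this bound is trivial or follows from the previous paragraph.

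The number of violated samples stochastically dominates $\mathrm{Bin}(N,\varepsilon)$, and $\pi_m$ is nonincreasing. So the whole sample is separated with probability at most $\beta(m;N,\varepsilon)\le\delta$, and the rule is safe.

Finally, let $\alpha=\alpha_n\to0$ slowly enough that the sample from $P_n$ is separated with probability tending to one.

(b) Let $m=m^*+1$. By continuity, $\beta(m;N,p)>\delta$ for some $p\in(\varepsilon,1)$. In Property 2 we have $\eta\to0$ by (10). Therefore
$$\limsup_nP_n^N\{\hat\gamma_n\ge R\}\le\delta/\beta(m;N,p)<1.$$

(c) Apply (10) to each of the finitely many sets of $s+1$ samples. A median of $\mathrm{Bin}(N,\varepsilon)$ is at most $\lceil\varepsilon N\rceil$ [18], so (2) gives $s+1\le\lceil\varepsilon N\rceil$.

For (9), let $X\sim\mathrm{Bin}(N,\varepsilon)$ and $m=\lfloor b\kappa^2\rfloor$, with $b>0$ fixed. Since $X/\kappa\to1$ in probability, $\pi_m(X)\to e^{-1/(2b)}$ in probability. Thus $\beta(m;N,\varepsilon)\to e^{-1/(2b)}$, and monotonicity in $m$ gives (9). □

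## 5. RESULTS FOR THE TANGENT EXAMPLE

Consider Example 1 under Assumption 1. Let $\rho=\sqrt{n/\ell}$, which is the order of the true radius. Theorems 2 and 3 give
$$R^*\asymp\min\Big\{\frac{\kappa}{\sqrt\lambda},\ \rho^{1/2}\kappa^{1/4},\ \rho\Big\},\qquad R_{\rm pack}\asymp\min\{\sqrt\kappa,\ \rho\}.$$
In high dimension, the optimal radius first grows linearly in $N$, then as $N^{1/4}$, and then saturates. Reaching a constant fraction of the true radius takes $\kappa\gtrsim\rho^2$ for every safe rule, and packs already achieve this order. Below that threshold they can be improved. The largest ratio $R^*/R_{\rm pack}$ over the admissible $N$ is of order
$$\max\big\{1,\ (n/(\ell\lambda))^{1/6}\big\}.$$

Table 1 compares the limits in Theorem 4 for the four designs of [1, Table 1] that minimize $N$. To bound $m^*$ from below, we use Mallows' inequality [19]. It says that the probability that all multinomial counts stay below given levels is at most the product of the individual probabilities. With $x=(N-1)\varepsilon/m$, it gives
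$$\beta(m;N,\varepsilon)\le B(1;N,\varepsilon/m)^m\le\big((1+x)e^{-x}\big)^m.$$

**Table 1.** Radii in the limit $n\to\infty$, for $\varepsilon=0.05$ and $\delta=0.001$

| $(M,L,s)$ | $N$ | Pack radius | $m^*$ at least | Optimal radius at least |
|---|---|---|---|---|
| (2, 195, 4) | 390 | 2.24 | 15 | 4.0 |
| (2, 303, 8) | 606 | 3.00 | 46 | 6.8 |
| (4, 278, 10) | 1112 | 3.32 | 185 | 13.6 |
| (8, 309, 14) | 2472 | 3.87 | 1000 | 31.6 |

These are limiting values, and in moderate dimension the constants in (3) may favor packs. Running both rules with $\delta/2$ and keeping the larger ball is safe.

*Remark 3.* Fix $\varepsilon$ and $\delta$. By (9), $m^*+1>N$ for all large $N$. By (10), the ball of Theorem 4(a) then contains a point that violates all $N$ samples, with probability tending to one as $n\to\infty$. A method that keeps its ball inside a sampled feasible set cannot exceed $\sqrt N$ in this limit, even if it discards all but one constraint.

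*Remark 4.* Theorem 2 of [1] asserts, under a condition independent of $n$, that the pack ball is unlikely to lie inside $\Omega_P(\tau\varepsilon)$. This fails in Example 1 for $\tau>0$ and large $n$. Chebyshev's inequality gives $\sqrt{n\tau\varepsilon}\,\mathbb B\subseteq\Omega_P(\tau\varepsilon)$, while the pack radius tends to $\sqrt{s+1}$. The proof in [1] bounds the probability that all points of the ball pass a pack, and then uses that bound for a single point. The safety statement [1, Theorem 1] is unaffected.

## 6. CONCLUSIONS

Under Assumption 1, we have determined up to absolute constants the largest ball that a distribution-free rule can certify, and the largest that packs can certify. For asymptotically orthonormal constraints, the limiting optimum is given exactly by the birthday function. The pair rule is safe under every law, but we do not claim that it is optimal, or better than packs, under every law. It remains open to find the optimal scale for shapes other than ellipsoids, and to decide whether the dependence on $\varepsilon$ in (4) can be attained in polynomial time.

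## APPENDIX A

**Property 3** [pair inequality]. Let $X=(X_1,\dots,X_k)$, with $k\ge2$, have i.i.d. entries satisfying $X_i^\top\theta>1$ almost surely. Let $\lambda>0$ and $h=\lambda/\binom k2$. If $u,v,d\ge0$ and
$$u+2\sqrt{hv}+hd\le|\theta|^{-2},\tag{A.1}$$
then $\Pr\{U(X)\le u,\ V(X)\le v,\ D(X)\le d\}<e^{-\lambda}$.

**Proof.** Suppose that the event has probability at least $e^{-\lambda}$, and let $Y$ be $X$ conditioned on it. Then $Y$ is exchangeable and bounded. Its relative entropy with respect to $X$ is at most $\lambda$. Since $X$ has independent entries, the chain rule for mutual information gives
$$\lambda\ge\sum_{i=2}^kI(Y_i;Y_1,\dots,Y_{i-1})=\sum_{j<i}I(Y_i;Y_j\mid Y_1,\dots,Y_{j-1}).$$
The last sum has $\binom k2$ terms. Fix $j<i$ whose term is at most $h$, and put $Z=(Y_1,\dots,Y_{j-1})$.

Let $\nu$ be the law of $(Z,Y_j,Y_i)$. Let $\nu'$ be the law obtained by drawing $Z$ and then drawing $Y_j$ and $Y_i$ independently from their conditional laws. Then $\mathrm{KL}(\nu\|\nu')\le h$. Squared Hellinger distance is bounded by relative entropy, so the densities $q,q'$ of these laws relative to $\nu+\nu'$ satisfy
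$$\int(\sqrt{q'}-\sqrt q)^2\le h.$$

Let $f(z,y,y')=y^\top y'$. Under both laws, $|f|\le d$. By exchangeability,
$$\mathbb E_\nu f=\mathbb EU(Y)\le u,\qquad \mathbb E_\nu f^2=\mathbb EV(Y)\le v.$$
Exchangeability also shows that $Y_i$ and $Y_j$ have the same conditional mean $\mu(Z)$. Since $\mu(Z)^\top\theta>1$,
$$\mathbb E_{\nu'}f=\mathbb E|\mu(Z)|^2>|\theta|^{-2}.$$
On the other hand, Cauchy–Schwarz gives
$$\mathbb E_{\nu'}f-\mathbb E_\nu f=\int f(\sqrt{q'}-\sqrt q)^2+2\int f\sqrt q\,(\sqrt{q'}-\sqrt q)\le hd+2\sqrt{hv}.$$
This contradicts (A.1). □

## APPENDIX B

The following estimates use standard decoupling and net arguments; see [20].

**Property 4** [Gram matrices]. Let $P$ and $\Sigma$ be as in Assumption 1. Let $w_1,\dots,w_k$ be i.i.d. from $P$, with $k\ge1$. Let $G$ be their Gram matrix, $G^\circ$ its off-diagonal part, and $x>0$.

(a) With probability at least $1-e^{-x}$, we have $\|G^\circ\|\lesssim\|\Sigma\|_F\sqrt{k+x}+\|\Sigma\|(k+x)$.

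(b) With probability at least $1-e^{-x}$, we have $|w_1|^2\le2\operatorname{tr}\Sigma+3\|\Sigma\|x$.

(c) There is an absolute constant $c_0>0$ with the following property. If $k\|\Sigma\|\le c_0\operatorname{tr}\Sigma$, then with probability at least $1-e^{-k}$ some point of norm at most $4\sqrt{k/\operatorname{tr}\Sigma}$ violates all $k$ samples.

**Proof.** Both laws satisfy
$$\mathbb Ee^{z^\top w}\le e^{z^\top\Sigma z/2}\quad\text{for all }z.\tag{B.1}$$
For the sphere, write $g\sim\mathcal N(0,I/n)$ as $|g|w$, with independent factors. Then compare even moments, using $\mathbb E|g|^{2j}\ge1$.

(a) Fix a unit vector $y\in\mathbb R^k$, and put $S_J=\sum_{i\in J}y_iw_i$. For a uniformly random subset $J$,
$$y^\top G^\circ y=4\,\mathbb E_J\,S_J^\top S_{J^c}.$$
For fixed $J$, the two sums are independent and each satisfies (B.1). Apply Jensen's inequality. Then use (B.1) to replace the two sums, one at a time, by independent $g,g'\sim\mathcal N(0,\Sigma)$. With $\sigma_j$ the eigenvalues of $\Sigma$ and $|t|\le1/(6\|\Sigma\|)$, we obtain
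$$\mathbb Ee^{ty^\top G^\circ y}\le\mathbb Ee^{4tg^\top g'}=\prod_j(1-16t^2\sigma_j^2)^{-1/2}\le e^{16t^2\|\Sigma\|_F^2}.$$
Chernoff's bound gives
$$\Pr\{|y^\top G^\circ y|>8\|\Sigma\|_F\sqrt u+12\|\Sigma\|u\}\le2e^{-u}.$$
The unit sphere of $\mathbb R^k$ has a $1/4$-net of at most $9^k$ points, and $\|G^\circ\|$ is at most twice the maximum of $|y^\top G^\circ y|$ on it. Take $u=x+3k$ and use a union bound.

(b) For the sphere, $|w_1|^2=\operatorname{tr}\Sigma$. In the Gaussian case, [21, Lemma 1] states that each of the inequalities
$$|w_1|^2\le\operatorname{tr}\Sigma+2\|\Sigma\|_F\sqrt x+2\|\Sigma\|x,\qquad |w_1|^2\ge\operatorname{tr}\Sigma-2\|\Sigma\|_F\sqrt x\tag{B.2}$$
holds with probability at least $1-e^{-x}$. Combine the first with $\|\Sigma\|_F^2\le\|\Sigma\|\operatorname{tr}\Sigma$.

(c) Apply (a) with $x=k+1$. For small $c_0$, it gives $\|G^\circ\|\le\operatorname{tr}\Sigma/4$ except with probability $e^{-k}/2$. Next apply the second inequality of (B.2) with $x=\operatorname{tr}\Sigma/(16\|\Sigma\|)$. It shows that all diagonal entries of $G$ are at least $\operatorname{tr}\Sigma/2$, except with probability $ke^{-k/(16c_0)}\le e^{-k}/2$. For the sphere this last bound on the diagonal always holds.

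On the intersection of these events, $G\succeq(\operatorname{tr}\Sigma/4)I$. The least-norm solution of the equations $w_i^\top\theta=2$ then violates all $k$ samples and satisfies
$$|\theta|^2=4\,\mathbf 1^\top G^{-1}\mathbf 1\le16k/\operatorname{tr}\Sigma.\qquad\square$$

## REFERENCES

1. Mirasierra, V., Mammarella, M., Dabbene, F., and Alamo, T., Tight Approximations of Chance Constrained Sets Through Pack-Based Probabilistic Scaling, *Autom. Remote Control*, 2025, vol. 86, no. 8, pp. 740–755.
2. Calafiore, G. and Campi, M., The Scenario Approach to Robust Control Design, *IEEE Trans. Autom. Control*, 2006, vol. 51, no. 5, pp. 742–753.
3. Campi, M. and Garatti, S., A Sampling-and-Discarding Approach to Chance-Constrained Optimization: Feasibility and Optimality, *J. Optim. Theory Appl.*, 2011, vol. 148, no. 2, pp. 257–280.
4. Calafiore, G., Exact Risk-Complexity Laws for Projective Boundaries in Scenario Optimization and Distribution-Free Certification, arXiv:2609.01355, 2026.
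5. Alamo, T., Tempo, R., and Camacho, E., Randomized Strategies for Probabilistic Solutions of Uncertain Feasibility and Optimization Problems, *IEEE Trans. Autom. Control*, 2009, vol. 54, no. 11, pp. 2545–2559.
6. Choi, J., Deo, A., Lagoa, C., and Subramanyam, A., Decision Scaling for Rare Chance-Constrained Programs, arXiv:2603.17344, 2026.
7. Alamo, T., Mirasierra, V., Dabbene, F., and Lorenzen, M., Safe Approximations of Chance Constrained Sets by Probabilistic Scaling, *Proc. 18th Eur. Control Conf.*, 2019, pp. 1380–1385.
8. Mammarella, M., Mirasierra, V., Lorenzen, M., Alamo, T., and Dabbene, F., Chance-Constrained Sets Approximation: A Probabilistic Scaling Approach, *Automatica*, 2022, vol. 137, art. no. 110108.
9. Chen, S.X. and Qin, Y.-L., A Two-Sample Test for High-Dimensional Data with Applications to Gene-Set Testing, *Ann. Statist.*, 2010, vol. 38, no. 2, pp. 808–835.
10. Blanchard, G. and Fermanian, J.-B., Nonasymptotic One- and Two-Sample Tests in High Dimension with Unknown Covariance Structure, arXiv:2109.01730, 2021.
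11. Canonne, C., Hopkins, S., Li, J., Liu, A., and Narayanan, S., The Full Landscape of Robust Mean Testing: Sharp Separations between Oblivious and Adaptive Contamination, *Proc. 64th IEEE Symp. Found. Comput. Sci.*, 2023.
12. Kozma, G. and Samotij, W., Lower Tails via Relative Entropy, arXiv:2104.04850, 2021.
13. Berta, M., Gavalakis, L., and Kontoyiannis, I., A Third Information-Theoretic Approach to Finite de Finetti Theorems, arXiv:2304.05360, 2023.
14. Barber, R.F., Is Distribution-Free Inference Possible for Binary Regression?, *Electron. J. Statist.*, 2020, vol. 14, no. 2, pp. 3487–3524.
15. Butucea, C. and Ingster, Yu., Detection of a Sparse Submatrix of a High-Dimensional Noisy Matrix, *Bernoulli*, 2013, vol. 19, no. 5B, pp. 2652–2688.
16. Zykov, A.A., On Some Properties of Linear Complexes, *Mat. Sbornik*, 1949, vol. 24(66), pp. 163–188.
17. Kearns, M. and Saul, L., Large Deviation Methods for Approximate Probabilistic Inference, *Proc. 14th Conf. Uncertainty in Artificial Intelligence*, 1998, pp. 311–319.
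18. Kaas, R. and Buhrman, J., Mean, Median and Mode in Binomial Distributions, *Statist. Neerlandica*, 1980, vol. 34, no. 1, pp. 13–18.
19. Mallows, C., An Inequality Involving Multinomial Probabilities, *Biometrika*, 1968, vol. 55, no. 2, pp. 422–424.
20. Vershynin, R., *High-Dimensional Probability*, Cambridge: Cambridge Univ. Press, 2018.
21. Laurent, B. and Massart, P., Adaptive Estimation of a Quadratic Functional by Model Selection, *Ann. Statist.*, 2000, vol. 28, no. 5, pp. 1302–1338.
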